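\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Exact Envy-Freeness in Dynamic Fair Division\\ with Polylogarithmic Amortized Disruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to keep a divisible resource fairly divided while players with general additive valuations arrive and depart, at most $n$ being present at a time. Li, Li and Li \cite{LLL} showed that the envy ratio is $\Omega(n/\log n)$ if an arrival may only shrink the piece of one earlier player. We show that envy can be removed completely if a disrupted player may be given a different piece and disruptions are amortized. For every fixed $\eps>0$, a deterministic algorithm maintains an exactly envy-free and $(1+\eps)$-proportional allocation of single intervals with $O(\log^2 n)$ amortized disruptions per update. It leaves part of the resource unallocated, and we do not bound its running time. The number of disruptions is optimal for deterministic envy-free algorithms that use intervals and are proportional within a constant factor. For disconnected pieces, we prove a smaller upper bound of $O(\log^2 n/\log\log n)$ and a deterministic lower bound of $\Omega(\log n)$. Finally, constant-factor envy-freeness and proportionality need only $O(1)$ amortized disruptions.
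\end{abstract}

\section{Introduction}

The fair division problem asks how to share a heterogeneous resource, such as land or time, among players who value it differently. Its two standard goals are \emph{proportionality}, under which each of $n$ players gets a $1/n$ share by his own measure, and \emph{envy-freeness}, under which nobody prefers another player's piece. For a fixed set of players, both can be achieved with one interval per player \cite{Stromquist,Su}.

When players come and go, one can divide the resource again after every change, but this may disrupt everybody each time. Friedman, Psomas and Vardi \cite{FPV15,FPV17} asked how much fairness can be kept with few disruptions, and studied the question for homogeneous resources. Li, Li and Li \cite{LLL} took it to general valuations. Their algorithms recall resource from one earlier player per arrival. One is $O(\log n)$-proportional and another is $O(n)$-envy-free. They also proved that no nontrivial algorithm of this kind is $o(n/\log n)$-envy-free, and therefore turned to restricted valuations.

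In their lower bound, each newcomer wants only the piece of the first player, and the first player can never be compensated for what he loses. The bound thus leaves a basic question unanswered. If a disrupted player may be moved elsewhere, how many players have to be disrupted to keep a division envy-free and close to proportional? One might expect a linear number. Trimming a piece can make its holder envy a second piece, trimming that one can create further envy, and exact envy-freeness has no tolerance with which to stop the cascade. We know of no earlier sublinear bound for general valuations, even for constant approximation ratios.

\paragraph{Our Models and Results.}
We allow arbitrary nonatomic additive valuations, and an adaptive adversary chooses both arrivals and departures. As in \cite{LLL}, some of the resource may stay unallocated. Our cost measure differs from that of \cite{LLL} and follows Im et al.\ \cite{IMMP}: every change to a player's piece is one \emph{disruption}, and we average over the updates. Section~\ref{sec:pre} shows that exact envy-freeness requires each of these modeling choices. Shares are measured against the number of players currently present.

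Our main result determines the cost of envy-freeness with connected pieces. For every $\eps\in(0,1]$, a deterministic algorithm maintains an exactly envy-free, $(1+\eps)$-proportional allocation of intervals with
\[
O(\eps^{-1}\log^2 n+\eps^{-2}\log n)
\]
amortized disruptions (Theorem~\ref{thm:main}). Conversely, every deterministic envy-free algorithm that allocates intervals and is $O(1)$-proportional makes $\Omega(\log^2 n)$ amortized disruptions (Theorem~\ref{thm:low}). The lower bound comes from list labeling, the problem of keeping keys sorted in an array with few moves, which turns out to reduce to the special case of linear value densities. So arbitrary valuations cost only a constant factor more than sorted keys.

The algorithm cuts the resource so that every set $Y$ of players has at least $t|Y|$ favorite intervals, for some $t$ slightly above $1$. These ties stop the cascade. We show that $k$ players can be added by lowering $t$ by $\eta$ and moving only $O(k/\eta)$ others. A fixed-point argument finds the new cuts, and linear programming duality confines the changes to a small set of players.

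We then examine the roles of connectivity and exactness. With disconnected pieces, the same fairness guarantees can be kept with $O(\eps^{-1}\log^2 n/\log\log n)$ amortized disruptions (Theorem~\ref{thm:disc}), so connectivity has a provable cost. However, every deterministic envy-free algorithm that gives each player positive value needs $\Omega(\log n)$ (Theorem~\ref{thm:disclow}). In contrast, an $8$-envy-free and $48$-proportional allocation of intervals can be kept with six amortized disruptions (Theorem~\ref{thm:apx}). This last algorithm is a cut-and-choose protocol. The exact algorithms solve fixed-point problems, and we make no claim about their time or query complexity.

\paragraph{Additional Related Work.}
Walsh \cite{Walsh} introduced online cake cutting with irrevocable pieces. Fairness with few disruptions for a homogeneous resource is developed further in \cite{VPF,IMMP}. Segal-Halevi \cite{Redivide} studies a single redivision in which players retain part of their former value. Reallocation has also been studied when goods arrive and the players are fixed \cite{HPPZ,Yang}. In one such model, Teh et al.\ \cite{Teh} show that keeping a house allocation envy-free with subsidies can require chains of linear length.

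Several of our tools come from earlier work. Static divisions with spare favorite pieces appear in \cite{Asada,MS}. Our rebuilding schedule is the logarithmic method of Bentley and Saxe \cite{BS}, and spending a little slack on each level is the idea behind the list-labeling algorithm of Itai, Konheim and Rodeh \cite{IKR}. Rounding a fractional assignment along a forest goes back to \cite{LST}. Theorem~\ref{thm:low} combines the lower bound of Bul\'anek, Kouck\'y and Saks \cite{BKS} with an ordering property of densities with monotone likelihood ratios, a class studied in \cite{BR}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Fair Division Problem.}
The resource is $[0,1)$, and the valuation $v_i$ of player $i$ is a nonatomic Borel probability measure on it. An \emph{allocation} to a set $N$ of players consists of disjoint Borel sets $(A_i)_{i\in N}$, which need not cover the resource. It is \emph{connected} if every $A_i$ is an interval. It is \emph{$\xi$-envy-free} if $v_i(A_i)\ge v_i(A_j)/\xi$ for all $i,j\in N$, and \emph{$\sigma$-proportional} if $v_i(A_i)\ge 1/(\sigma|N|)$ for all $i\in N$. Envy-free means $1$-envy-free.

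A \emph{partition} $\cP$ divides the whole resource into finitely many nonempty Borel sets, called \emph{cells}. A cell is a \emph{favorite} of player $i$ if it maximizes $v_i$ over $\cP$. A favorite is worth at least $1/|\cP|$. Hence:
\begin{quote}
$(\ast)$ If the players of $N$ hold distinct favorite cells of a partition with at most $\sigma|N|$ cells, then the allocation is envy-free and $\sigma$-proportional.
\end{quote}
To \emph{cut} a cell is to split it at finitely many points into consecutive \emph{parts}. A \emph{refinement} of $\cP$ is obtained by cutting some of its cells. Refining a partition into intervals gives a partition into intervals.

\paragraph{Dynamic Fair Division Problem.}
Initially nobody is present. An \emph{update} is the arrival of a new player, who reveals his valuation, or the departure of a present player. After each update, the algorithm outputs an allocation to the present players without knowing the future. The algorithm is called connected, $\xi$-envy-free or $\sigma$-proportional if all of its outputs are. All algorithms in this paper are deterministic.

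An update \emph{disrupts} a player if he is present before and after it and his piece changes. An algorithm makes $B$ \emph{amortized disruptions} if, for every $z$, the first $z$ updates cause at most $Bz$ disruptions. We write $n$ for the largest number of players present at one time. Our algorithms do not need to know $n$.

\paragraph{Remark.}
Three features of the model are needed for exact envy-freeness.
\begin{itemize}
\item \emph{Unallocated resource.} Identical players must hold pieces of a common value. If everything is allocated, each update changes this value and disrupts all players.
\item \emph{Amortization.} In a $\sigma$-proportional algorithm, the common value is at least $1/(\sigma i)$ with $i$ players and at most $1/n$ with $n$ players. If $i<n/\sigma$, some arrival in between disrupts at least $i$ players.
\item \emph{Replacement of pieces.} Suppose pieces can only shrink, and use the adversary of \cite{LLL}, in which each newcomer's valuation is that of player $1$ conditioned on player $1$'s current piece. Each arrival then removes at least half of player $1$'s value, however many pieces are recalled.
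\end{itemize}

\section{Dynamic Envy-Free Division with Connected Pieces}\label{sec:conn}

We begin with the structure that the algorithm maintains. For $t>1$, a \emph{$t$-layout} for a set $N$ of players consists of a partition $\cP$ and, for every $i\in N$, sets of cells $O_i\subseteq F_i\subseteq\cP$ and a cell $A_i\in O_i$, such that
\begin{itemize}
\item[(L1)] every cell of $F_i$ is a favorite of $i$;
\item[(L2)] the sets $O_i$ are pairwise disjoint, and $|F_i\setminus O_i|\le1$ for all $i$;
\item[(L3)] $|\bigcup_{i\in Y}F_i|\ge t|Y|$ for all $Y\subseteq N$.
\end{itemize}
Player $i$ \emph{owns} the cells of $O_i$ and \emph{holds} $A_i$. A cell that lies in no $F_i$ is \emph{idle}. Condition (L3) gives $|F_i|\ge2$, so (L2) guarantees that every player owns a cell to hold. A $t$-layout is also a $t'$-layout for $1<t'<t$, and a partition with no players is a $t$-layout for every $t>1$.

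We will verify (L3) with flows. A \emph{$t$-flow} sends a total of $t$ from each player to his favorite cells, in nonnegative real amounts, so that each cell receives at most $1$. The first lemma creates such a flow while cutting only cells that are in high demand.

\begin{lemma}\label{lem:cut}
Let $\cP$ be a partition, $N$ a finite set of players and $t>0$. There are a set $S\subseteq\cP$ of \emph{marked} cells, a refinement $\cP'$ that cuts only marked cells, and a $t$-flow on $\cP'$ with the following properties.
\begin{itemize}
\item[(a)] If the parts of a marked cell $P$ receive a total of $\Lambda_P$, then $\Lambda_P\ge1$ and $P$ has at most $\Lambda_P+1$ parts.
\item[(b)] A player who has an unmarked favorite in $\cP$ sends nothing to the parts of marked cells.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $h>t|N|$ and a number $\delta\in(0,1)$. For each $P\in\cP$, let $x_P=(x_{P,1},\dots,x_{P,h})$ range over the probability simplex. Define
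\[
P_r=P\cap\Big[\sum_{s<r}x_{P,s},\ \sum_{s\le r}x_{P,s}\Big),
\qquad
u_i(P,r)=(1-\delta+\delta x_{P,r})\,v_i(P_r).
\]
For each player $i$, let $f_i$ range over the nonnegative vectors indexed by the pairs $(P,r)$ whose entries sum to $t$. Define
\[
\lambda_{P,r}=\sum_i f_i(P,r),\qquad
\Lambda_P=\sum_r\lambda_{P,r},\qquad
g_P(r)=\max\{\lambda_{P,r},\ r-\Lambda_P\}.
\]
The functions $u_i$ are continuous in $x$ because the valuations are nonatomic, and the functions $g_P$ are continuous in $f$. Map $(x,f)$ to the set of all $(x',f')$ such that each $f_i'$ is supported on maximizers of $u_i$ and each $x_P'$ is supported on minimizers of $g_P$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(x,f)$.

Fix $P$ and let $s=\lfloor\Lambda_P\rfloor+1\le h$. Some $r\le s$ has $\lambda_{P,r}\le\Lambda_P/s<1$, and this $r$ also has $r-\Lambda_P\le1$. So the minimum of $g_P$ is at most $1$, and
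\begin{equation}\label{eq:fp}
x_{P,r}>0\quad\Longrightarrow\quad \lambda_{P,r}\le1\ \text{ and }\ r\le\Lambda_P+1 .
\end{equation}
If $x_{P,r}=0$, then $P_r$ is empty. Since every $u_i$ has a positive maximum, $\lambda_{P,r}=0$ in this case. Thus $\lambda_{P,r}\le1$ always.

Mark $P$ if $x_P$ is not a vertex of the simplex. A marked cell has $x_{P,r}>0$ for some $r\ge2$, so $\Lambda_P\ge1$ by \eqref{eq:fp}. Now suppose that player $i$ has an unmarked favorite $Q\in\cP$. Then $u_i(Q,r)=v_i(Q)>0$ for some $r$. A marked cell $P$ has $x_{P,s}<1$ for all $s$, and hence $u_i(P,s)<v_i(Q)$. So $i$ sends nothing to the parts of $P$.

Finally, let $\delta\to0$ along a sequence on which the marked set is a constant $S$ and the fixed points converge. Let $\cP'$ consist of the nonempty sets $P_r$ at the limit. A coordinate that is positive at the limit is positive for all small $\delta$ in the sequence. Therefore \eqref{eq:fp} holds at the limit, and the limit flow uses only favorites in $\cP'$. The remaining conditions are closed, so they hold as well. (A marked cell may have just one part at the limit.)
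\end{proof}

The next lemma is the main step. Its bounds do not grow with the number of players already present.

\begin{lemma}\label{lem:insert}
Let $1<t'<t$. Given a $t$-layout for $N$ and a set $K$ of $k$ new players, put
\[
b=\min\Big\{|N|+k,\ \frac{tk}{t-t'}\Big\}.
\]
There is a $t'$-layout for $N\cup K$, on a refinement of the given partition, such that
\begin{itemize}
\item[(i)] the number of cells grows by at most $t'b$;
\item[(ii)] at most $2b+t'k$ players of $N$ hold a different cell;
\item[(iii)] at most $b+t'k$ idle cells are cut or cease to be idle.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cut} to the given partition $\cP$, the players $N\cup K$ and the number $t'$. We obtain $S$, $\cP'$ and a $t'$-flow $f^0$. Call the parts of marked cells \emph{fresh}. Every other cell of $\cP'$ is an unmarked cell of $\cP$.

\medskip\noindent\emph{Step 1: a flow that stays close to the old layout.}
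Let $E$ be the set of pairs $(i,P)$ such that $i\in N\cup K$ and $P$ is a favorite of $i$ in $\cP'$, excluding the pairs with $i\in N$, $F_i\not\subseteq S$ and $P$ fresh. By Lemma~\ref{lem:cut}(b), $f^0$ is supported on $E$. Let
\[
E_0=\{(i,P): i\in N,\ P\in F_i\setminus S\}.
\]
An uncut favorite remains a favorite after refinement, so $E_0\subseteq E$. Give cost $c_{iP}=0$ to the pairs in $E_0$, and give distinct powers of two as costs to the other pairs in $E$.

Minimize $\sum c_{iP}f_{iP}$ over nonnegative $f$ on $E$, subject to three constraints: each player sends $t'$, each fresh cell receives exactly what it receives under $f^0$, and each unmarked cell receives at most $1$. This linear program is feasible and bounded. Let $f$ be an optimal vertex. Its support is a forest, since along a cycle we could shift flow in both directions without changing any total. By duality there are numbers $y_i$ and $q_P$ with
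\begin{equation}\label{eq:dual}
y_i\le c_{iP}+q_P\quad\text{for all }(i,P)\in E,\quad\text{with equality if }f_{iP}>0.
\end{equation}
Moreover, an unmarked cell $P$ has $q_P\ge0$, and it receives exactly $1$ if $q_P>0$.

Call a cell \emph{quiet} if it is unmarked and $q_P=0$. Call a player \emph{quiet} if he belongs to $N$ and $F_i$ contains a quiet cell. All other players are \emph{active}; let $X\supseteq K$ be the set of them.

We claim that a quiet player $i$ sends flow only to quiet cells of $F_i$. Applying \eqref{eq:dual} to a quiet cell of $F_i$ gives $y_i\le0$. If $f_{iP}>0$, then $P$ is unmarked by the definition of $E$, and $c_{iP}+q_P=y_i\le0$. Both terms are nonnegative, so both vanish. This proves the claim.

\medskip\noindent\emph{Step 2: few players are active.}
Let $T$ be the set of cells of $\cP$ that are not quiet, and let $W=\bigcup_{i\in X\cap N}F_i$. Then $W\subseteq T$. Every cell of $T$ receives at least $1$ under $f$, summed over its parts. By the claim, all of this flow comes from active players. Together with (L3), this gives
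\[
t(|X|-k)\le|W|\le|T|\le t'|X|.
\]
It follows that
\begin{equation}\label{eq:few}
|X|\le b\qquad\text{and}\qquad |T\setminus W|\le t'k-(t-t')(|X|-k)\le t'k .
\end{equation}

\medskip\noindent\emph{Step 3: the new layout.}
Let $H$ be the forest formed by the pairs $(i,P)$ with $i\in X$ and $f_{iP}>0$. We show that each tree of $H$ contains at most one quiet cell. Suppose that $P^0,i_1,P^1,\dots,i_r,P^r$ is a path in $H$ between two distinct quiet cells. The equalities in \eqref{eq:dual} give
\[
0=q_{P^r}-q_{P^0}=\sum_{s=1}^r\big(c_{i_sP^{s-1}}-c_{i_sP^s}\big).
\]
Since $i_1$ is active and $P^0$ is quiet, $(i_1,P^0)\notin E_0$. So the right side is a nonempty signed sum of distinct powers of two, which cannot be zero.

Root each tree at its quiet cell if it has one, and at an arbitrary vertex otherwise. For an active player $i$, let $F_i'$ be his neighbors in $H$ and let $O_i'$ be his children. For a quiet player $i$, let $F_i'$ and $O_i'$ be the quiet cells of $F_i$ and of $O_i$, respectively.

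Condition (L1) is immediate. Active players own only cells that are not quiet, and each cell has at most one parent, so the sets $O_i'$ are disjoint. The set $F_i'\setminus O_i'$ contains at most the parent of $i$ if he is active, and is contained in $F_i\setminus O_i$ if he is quiet. This gives (L2). Under $f$, each player $i$ sends $t'$ into $F_i'$ and each cell receives at most $1$, which gives (L3). In particular every $O_i'$ is nonempty. A player who held a quiet cell is quiet and still owns that cell, so he keeps it. Every other player takes any cell that he owns.

\medskip\noindent\emph{Step 4: the three bounds.}
By Lemma~\ref{lem:cut}(a), the number of cells grows by at most the flow into fresh cells, which is at most $t'|X|\le t'b$. This is (i).

A player of $N$ who changes his cell held a cell of $T$. At most $|X|$ such players are active. If a quiet player held a cell of $W$, then this cell lies in $F_j\setminus O_j$ for some active $j$, and there are at most $|X|$ such cells. The remaining players held distinct cells of $T\setminus W$. Now \eqref{eq:few} gives (ii).

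An idle cell that is cut or ceases to be idle either lies in $T\setminus W$ or is the quiet root of a tree of $H$. There are at most $|X|$ trees, so \eqref{eq:few} gives (iii).
\end{proof}

Each application of Lemma~\ref{lem:insert}, which we call an \emph{insertion}, lowers $t$. We therefore insert players in blocks, so that every layout is reached by a short chain of insertions. Fix numbers $1<t_0<\dots<t_L$ and a $t_L$-layout $\cL_0$, and let $p_1,p_2,\dots$ be a sequence of fewer than $2^L$ arriving players. For $a\ge1$, let $2^{j(a)}$ be the largest power of two dividing $a$, and let $a^-=a-2^{j(a)}$. The \emph{binary schedule} defines $\cL_a$ by inserting $p_{a^-+1},\dots,p_a$ into $\cL_{a^-}$, with $t=t_{j(a)+1}$ and $t'=t_{j(a)}$. This is allowed because either $a^-=0$ or $j(a^-)>j(a)$. Note that $\cL_a$ arises from $\cL_0$ by a chain of insertions whose sizes sum to $a$.

\begin{lemma}\label{lem:binary}
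Suppose that in the binary schedule each insertion of $2^j$ players changes the cells held by at most $\rho_j2^j$ earlier players, where $1\le\rho_0\le\dots\le\rho_{L-1}$. Then along the sequence $\cL_0,\cL_1,\dots,\cL_z$, players change the cell they hold at most $3z\sum_{j<L}\rho_j$ times in total.
\end{lemma}

\begin{proof}
Let $j=j(a)$. Both $\cL_a$ and $\cL_{a-1}$ arise from $\cL_{a^-}$, the first by one insertion of size $2^j$ and the second by insertions of sizes $2^{j-1},\dots,2,1$. So at most $\rho_j2^{j+1}$ players of $\cL_{a^-}$ hold different cells in $\cL_{a-1}$ and $\cL_a$. The layout $\cL_{a-1}$ has only $2^j-1$ other players. Hence step $a$ causes at most $3\rho_j2^j$ changes. At most $z/2^j$ indices $a\le z$ have $j(a)=j$, and the lemma follows.
\end{proof}

Algorithm $\cA_{C}$, shown in Algorithm~\ref{alg:main}, runs the binary schedule in phases. A phase ends before departures or additional cuts can harm proportionality.

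\begin{algorithm}[htbp]
\caption{One phase of algorithm $\cA_C(\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Read one update, and let $m$ be the number of players present after it.
\STATE Set $L=\lceil\log_2(m+8)\rceil$, $\rho=24L/\eps$, $D=\lfloor\eps m/(8\rho)\rfloor$, and $t_j=1+\frac{\eps}{8}+\frac{\eps j}{8L}$ for $0\le j\le L$.
\IF{$D=0$}
\STATE If $m>0$, output an envy-free division of the whole resource into $m$ intervals.
\ELSE
\STATE Start from the $2$-layout with one cell and no players. Insert the $m$ present players with $t'=t_L$ to obtain $\cL_0$, and give each player the cell he holds.
\FOR{each of the next $D$ updates}
\STATE On the $a$-th arrival of this loop, compute $\cL_a$ by the binary schedule and give each present player the cell he holds in it.
\STATE On a departure, change no other piece. The departed player stays in the layouts of this phase, and the cell he holds is left unallocated.
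\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ and every sequence of arrivals and departures, algorithm $\cA_C(\eps)$ is connected, envy-free and $(1+\eps)$-proportional, and it makes $O(\eps^{-1}\log^2n+\eps^{-2}\log n)$ amortized disruptions.
\end{theorem}

\begin{proof}
In a phase with $D=0$, the required division exists by \cite{Stromquist,Su}, and it is proportional by $(\ast)$. Consider a phase with $D\ge1$, so that $\eps m/8\ge1$. All cells are intervals. In an insertion of $k$ players by the binary schedule, we have $t\le5/4$ and $t-t'=\eps/(8L)$, so $b\le10Lk/\eps$. The bounds (i) and (ii) of Lemma~\ref{lem:insert} are therefore both at most $\rho k$.

By Lemma~\ref{lem:insert}(i), the layout $\cL_0$ has at most $1+t_Lm$ cells. Thus every layout of the phase has at most
\[
1+(1+\eps/4)m+\rho D\le(1+\eps/2)m
\]
cells. At least $m-D\ge(1-\eps/4)m$ players are present throughout the phase, and $(1+\eps)(1-\eps/4)\ge1+\eps/2$. By $(\ast)$, every output is envy-free and $(1+\eps)$-proportional.

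By Lemma~\ref{lem:binary}, the loop causes at most $3\rho L=72L^2/\eps$ disruptions per update, on average over any prefix. The first update of the next phase disrupts at most $m+D\le2m$ players, whether or not $D=0$. We charge these to the $D+1>\eps m/(8\rho)$ updates of the completed phase, at most $16\rho/\eps=384L/\eps^2$ to each. Since $L=O(\log n)$, the theorem follows.
\end{proof}

We now show that the dependence on $n$ cannot be improved. In \emph{list labeling}, $n$ distinct keys from $\{1,\dots,R\}$ arrive online. After each arrival, the keys must carry labels from $\{1,\dots,M\}$ that increase strictly with the key. Each assignment or change of a label costs $1$. Bul\'anek, Kouck\'y and Saks \cite[Theorem~1 of the arXiv version]{BKS} proved the following: for every fixed integer $c\ge2$, if $M=cn$ and $R$ is sufficiently large, then every deterministic algorithm has total cost $\Omega(n\log^2n)$ on some input.

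\begin{theorem}\label{thm:low}
Fix $\sigma\ge1$. Every deterministic algorithm that is connected, envy-free and $\sigma$-proportional makes $\Omega(n\log^2n)$ disruptions on some sequence of $n$ arrivals. This holds even if all valuations have linear densities.
\end{theorem}

\begin{proof}
We turn such an algorithm into a list-labeling algorithm with $M=\lceil2\sigma\rceil n$. When key $\kappa_i$ arrives, present a player $i$ with density proportional to $1+\theta_ix$, where $\theta_i=\kappa_i/R$. Let $\ell_i$ and $z_i$ be the length and the midpoint of his current interval. His normalized density is at most $2$, so $\ell_i\ge1/(2\sigma n)\ge1/M$.

Envy-freeness between players $i$ and $j$ says
\[
\ell_i(1+\theta_iz_i)\ge\ell_j(1+\theta_iz_j),\qquad
\ell_j(1+\theta_jz_j)\ge\ell_i(1+\theta_jz_i).
\]
Multiplying these inequalities and simplifying gives $(\theta_i-\theta_j)(z_i-z_j)\ge0$. So the intervals appear in the order of the keys. Their midpoints are at least $1/M$ apart, and hence $\lceil Mz_i\rceil$ is a valid label for $\kappa_i$. A label changes only when its player is disrupted. The cost of the labeling is thus at most $n$ plus the number of disruptions, and the bound of \cite{BKS} applies.
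\end{proof}

\paragraph{Remark.}
The proof of Theorem~\ref{thm:main} does not need additivity. It applies unchanged to monotone subadditive valuations that are continuous in the endpoints of an interval and satisfy $v_i(\emptyset)=0$ and $v_i([0,1))=1$. These include the valuations that are uniform with demand in \cite{LLL}.

The theorem also yields a guarantee for indivisible goods with additive values. Represent each good by a segment of constant density, and give it to the player whose interval contains its midpoint. If $\alpha_i$ is player $i$'s largest normalized value for one good, this rounding changes his value for any interval by at most $\alpha_i$. With the same bound on disruptions, he has envy at most $2\alpha_i$ and value at least $1/((1+\eps)|N|)-\alpha_i$, where $N$ is the set of present players.

\section{When the Pieces May Be Disconnected}\label{sec:disc}

Disconnected pieces allow the players present at the start of a phase to share a single supply of spare cells. Later arrivals are few, so they can be given much larger values of $t$. This is enough to go below the bound of Theorem~\ref{thm:low}.

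\begin{theorem}\label{thm:disc}
For every $\eps\in(0,1]$, there is an envy-free and $(1+\eps)$-proportional algorithm, with pieces that need not be connected, that makes $O(\eps^{-1}\log^2n/\log\log n)$ amortized disruptions under arrivals and departures.
\end{theorem}

\begin{proof}
We use phases of $D+1$ updates and treat departures as in $\cA_C$. Call the $m$ players present after the first update of a phase its \emph{founders}. If $m=0$, the phase ends at once. Otherwise set
\[
L=\lceil\log_2(m+8)\rceil,\qquad
\beta=\frac{2L}{\ln L},\qquad
t_j=2L^{j/L},\qquad
D=\Big\lfloor\frac{\eps m}{16\beta L}\Big\rfloor .
\]
For finitely many nonatomic probability measures and any integer $M\ge1$, there is a partition into $M$ sets that have value $1/M$ under every measure \cite{DS}. Take such a partition for the founders with $M=m+\lfloor\eps m/8\rfloor$, and call its cells \emph{base cells}. Let $\cL_0$ be this partition with no players, and run the binary schedule on the later arrivals.

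Every insertion of $k$ players has $b\le\beta k$, because $t_{j+1}/(t_{j+1}-t_j)=1/(1-L^{-1/L})\le\beta$. We also have $t_j\le2L$ and
\[
\sum_{j<L}t_j=\frac{2(L-1)}{L^{1/L}-1}\le\beta L .
\]

No base cell is \emph{spent} in $\cL_0$. A base cell is spent in $\cL_a$ if it is spent in $\cL_{a^-}$, or if the insertion that produces $\cL_a$ cuts it or makes it non-idle. The founders hold distinct unspent base cells, and a founder moves to a vacant one only when his own becomes spent. The other present players receive the cells they hold in the current layout.

By Lemma~\ref{lem:insert}(iii), at most $(\beta+2L)D\le2\beta LD\le\eps m/8$ base cells are spent in any layout. So there is always room for the founders. By Lemma~\ref{lem:insert}(i), there are at most
\[
M+2\beta LD\le(1+\eps/4)m\le(1+\eps)(m-D)
\]
cells. An unspent base cell is an idle cell of the current layout and a favorite of every founder. Hence $(\ast)$ gives both fairness properties.

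Let $\rho_j=2\beta+t_j$. By Lemmas~\ref{lem:insert}(ii) and~\ref{lem:binary}, the later players suffer at most $3\sum_j\rho_j$ disruptions per arrival on average. Every cell spent in $\cL_{a^-}$ is also spent in $\cL_{a-1}$, so by Lemma~\ref{lem:insert}(iii) arrival $a$ moves at most $\rho_{j(a)}2^{j(a)}$ founders. This adds at most $\sum_j\rho_j$ per arrival on average, for a total of $4\sum_j\rho_j\le12\beta L$. Starting the next phase costs at most $2m/(D+1)\le32\beta L/\eps$ per update of the completed phase. Since $\beta L=O(\log^2n/\log\log n)$, the theorem follows.
\end{proof}

Next we show that exact envy-freeness has a logarithmic cost for pieces of any shape, even without proportionality.

\begin{theorem}\label{thm:disclow}
Every deterministic envy-free algorithm that always gives each present player a piece of positive value makes $\Omega(n\log n)$ disruptions on some sequence of at most $n$ arrivals.
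\end{theorem}

\begin{proof}
Envy-freeness is unaffected by scaling a valuation, so we describe players by unnormalized densities. Let $h=\lfloor\log_3n\rfloor$, and let $\delta_\ell=100^{\ell-h-1}$ for $1\le\ell\le h$. For a density $w$, we define an adversary $\mathrm{Adv}(\ell,w)$ that presents $3^\ell$ players. The adversary $\mathrm{Adv}(0,w)$ presents one player with density $w$. For $\ell\ge1$, it proceeds as follows.
\begin{enumerate}
\item Run $\mathrm{Adv}(\ell-1,w)$. Let $G$ be the players presented, and let $U$ be the union of their pieces at the end of this step.
\item Run $\mathrm{Adv}(\ell-1,w+\delta_\ell\mathbf 1_U)$ twice. Let $G'$ be the $2|G|$ players presented.
\end{enumerate}
All densities presented by $\mathrm{Adv}(\ell,w)$ lie between $w$ and $w+\delta_1+\dots+\delta_\ell$. We run $\mathrm{Adv}(h,1)$, so all densities lie in $[1,1.02]$. By envy-freeness, the Lebesgue measures of any two pieces held at the same time differ by a factor of at most $1.02$.

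We claim that every player of $G$ is disrupted during step 2. Suppose that $j\in G$ keeps his piece $A_j\subseteq U$, of measure $\mu>0$. Then $|U|\le1.02\mu|G|$. Consider any $i\in G'$ at the end of step 2. The two densities satisfy $w_i-w_j=\delta_\ell\mathbf 1_U+e$, where $|e|\le\delta_1+\dots+\delta_{\ell-1}\le\delta_\ell/99$ pointwise. Adding the two no-envy inequalities between $i$ and $j$ gives
\[
\int_{A_i}(w_i-w_j)\ge\int_{A_j}(w_i-w_j).
\]
Therefore $|A_i\cap U|\ge\mu-(|A_i|+|A_j|)/99\ge0.97\mu$. Summing over $i\in G'$ gives $|U|\ge1.94\mu|G|$, a contradiction.

Let $C_\ell$ be the least number of disruptions that the players presented by a run of depth $\ell$ suffer during that run. The disruptions in the claim occur after the run that presented $G$ has ended, so they are not counted in any of the three recursive runs. Hence $C_\ell\ge3C_{\ell-1}+3^{\ell-1}$, and $C_h\ge h3^{h-1}=\Omega(n\log n)$.
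\end{proof}

\paragraph{Remark.}
If the algorithm's pieces are finite unions of intervals, all densities in this proof are piecewise constant.

\section{When Envy-Freeness Is Approximate}\label{sec:apx}

Both lower bounds rely on exactness. Algorithm $\cA_{CC}$ keeps a partition into intervals, starting with a single cell. To \emph{seat} a player, it selects one of his favorite cells. If the cell is vacant, he takes it. Otherwise its holder cuts it into two intervals that the holder values equally, the player chooses the one he prefers, and the holder keeps the other.

To \emph{admit} a player, the algorithm seats him. Then, as long as some player values a cell more than $8$ times as much as his own, that player \emph{moves}: he vacates his cell and is seated again. An arriving player is admitted, and a departing player vacates his cell. Whenever the number of departures since the last restart exceeds the number of present players, the algorithm \emph{restarts} from a single cell and admits the present players one by one.

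\begin{theorem}\label{thm:apx}
Under arrivals and departures, algorithm $\cA_{CC}$ is connected, $8$-envy-free and $48$-proportional, and it makes at most $6$ amortized disruptions.
\end{theorem}

\begin{proof}
Consider the time from one restart to the next. Let $M_i$ be player $i$'s value for his favorite cell just before his admission. We use a shifted logarithm of the Nash product as a potential:
\[
\Phi=\sum_{i}\log_2\frac{M_i}{v_i(A_i)},
\]
where the sum is over the admitted players who are still present. Cells are only refined, so every term is nonnegative, and a departure does not increase $\Phi$.

A seated player gets at least half the value of his favorite cell, and he halves the value of at most one other player. So the first seating of a player raises $\Phi$ by at most $2$. A move multiplies the mover's value by more than $4$, so it lowers $\Phi$ by more than $1$. Hence $r$ admissions cause at most $2r$ moves, and at most $3r$ seatings in all.

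When no move is possible, the allocation is $8$-envy-free. The first seating makes no cut, so there are at most $3r$ cells after $r\ge1$ admissions. Every player therefore has value at least $1/(24r)$. The restart rule ensures that at least $r/2$ players are present, which gives $48$-proportionality.

Each restart admits fewer players than have departed since the previous one. So the total number of admissions is at most the number of updates. Each seating changes at most two pieces, and the bound of $6$ follows.
\end{proof}

\section{Conclusion and Future Direction}

We have shown that general valuations are compatible with exact envy-freeness and near-proportionality in the dynamic setting, provided that pieces may be replaced, some resource may stay unallocated, and disruptions are amortized. For deterministic algorithms with connected pieces and any fixed proportionality ratio above $1$, the optimal number of disruptions per update is $\Theta(\log^2n)$.

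Several questions remain. For disconnected pieces, the answer lies between $\Omega(\log n)$ and $O(\log^2n/\log\log n)$. We do not know whether $(1+\eps)$-envy-freeness and constant-factor proportionality can be kept with a number of amortized disruptions independent of $n$, or whether randomization helps against an oblivious adversary. It would also be useful to replace the fixed point in Lemma~\ref{lem:cut} by an efficient query protocol.

\end{document}
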